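# Exponential Particle Lower Bounds for Uniform-in-Time Tracking in Gaussian SVGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuous-time Gaussian Stein variational gradient descent (SVGD) with kernel $K_1(x,y)=x^\top y+1$ is known to follow its mean-field limit uniformly in time, at the optimal rate in the particle number $N$. We show that the constant in this bound can be exponentially large. Fix $d\ge2$, take the target $\mathcal N(-\sigma e_1,\sigma^2I)$, and sample the particles from $\mathcal N(\sigma e_1,\sigma^2I)$. For large $\sigma$ and every $d+1\le N\le e^{c\sigma^2}$, with probability at least $1-e^{-c\sigma^2}$, the Gaussian with the empirical moments is at some time at Wasserstein distance at least $c\sigma$ from the mean-field law. From a suitable Gaussian initialization, the same holds for the dilations of every strongly log-concave target with bounded Hessian whose optimal Gaussian has mean $\mu_*\ne0$.

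We also prove a matching upper bound. Let $\alpha$ be the convexity modulus, $L^2=1+|\mu_*|^2+1/\alpha$, and $R$ the initial KL gap. At fixed $d\ge2$ and bounded condition number, the worst-case constant is $\exp\Theta(L^2R)$ for large $L$ and $R\ge2$. The upper bound follows from a global inequality: the moment flow is nonexpansive in the Stein norm weighted by $\exp(130L^2\,\mathrm{KL})$. For one family of nearly singular initializations, we compute the exact critical exponent of the particle number.

## 1 Introduction and prior question

We begin with the known convergence theorem, the question it leaves open, and our answer. Precise statements are in Section 2.

SVGD [10] with a bilinear kernel moves particles by affine maps. Liu, Ghosal, Balasubramanian, and Pillai [11] proved uniform-in-time convergence to the mean-field flow for Gaussian targets, and conjectured it for the projected system with general targets. The paper [13] proves this for strongly log-concave targets with bounded Hessian. For Gaussian i.i.d. initialization, the empirical law $\zeta_{N,t}$ and the mean-field law $\rho_t$ satisfy
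$$\mathbb E\sup_{t\ge0}W_2^2(\zeta_{N,t},\rho_t)\le C\,r_d(N),\tag{1.1}$$
where $r_d(N)$ is the Gaussian matching rate.

The rate is optimal, so any improvement of (1.1) must come from $C$. The stability constant constructed in [13, (5.8)] is doubly exponential in the initial energy. Section 8 of that paper rules out a global Euclidean Lipschitz bound by a scalar example, and Section 11 leaves other metrics and weights open. The scalar example gives no lower bound on $C$, because sampling perturbs a small variance only by a small relative amount.

**Problem 1.1 (Size of the uniform constant).** Is the best constant in (1.1) polynomial in the problem data? Is there a metric in which the moment flow is globally stable?

For $d\ge2$ the answers are no and yes, respectively:

1. translating an isotropic Gaussian of standard deviation $\sigma$ across the origin requires $e^{c\sigma^2}$ particles for all-time tracking, although the condition number is one and the initial KL divergence is two;
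2. the same obstruction appears under dilation for every admissible target with $\mu_*\neq0$;
3. an exponentially weighted Stein metric is globally nonexpansive, and its exponent is optimal up to a universal factor; and
4. near one singular Gaussian, the required particle number has an exactly computable critical exponent.

For Gaussian targets, the projected system is ordinary SVGD with kernel $K_1$. Items 1 and 4 therefore apply to that algorithm as well.

## 2 Model and main results

After fixing notation, we state the deterministic stability theorem, its particle consequence, and the lower bounds.

Let $\pi\propto e^{-V}$, where
$$V\in C^2(\mathbb R^d),\qquad 0\prec\alpha I\preceq\nabla^2V\preceq\beta I,\qquad \kappa=\beta/\alpha.\tag{2.1}$$
A state is $\theta=(\mu,\Sigma)\in\Theta=\mathbb R^d\times\mathbb S^d_{++}$. Unmarked norms are Euclidean or Frobenius. For $X\sim\mathcal N(\theta)$, put
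$$m=\mathbb E\nabla V(X),\quad \Gamma=\mathbb E\nabla^2V(X),\quad G=I-\Gamma\Sigma-m\mu^\top,\quad v^2=\|G\|^2+|m|^2 .$$
Differentiating the Gaussian density shows that $m$ and $\Gamma$ are smooth on $\Theta$. The moment flow $\theta_t=\phi_t(\theta_0)$ is
$$\dot\mu=G\mu-m,\qquad \dot\Sigma=G\Sigma+\Sigma G^\top,\tag{2.2}$$
and $\rho_t=\mathcal N(\theta_t)$. The $N\ge d+1$ particles start i.i.d. from $\rho_0$ and solve $\dot X_i=G(\hat\theta_t)X_i-m(\hat\theta_t)$. Here $\hat\theta_t$ consists of their empirical mean and covariance, both normalized by $1/N$.

Let $\theta_*=(\mu_*,\Sigma_*)$ minimize $\mathrm{KL}(\mathcal N(\theta)\|\pi)$, and let $\mathcal E(\theta)$ be the excess over this minimum. Set
$$R=\mathcal E(\theta_0),\qquad L^2=1+|\mu_*|^2+1/\alpha,\qquad \langle\mu\rangle=(1+|\mu|^2)^{1/2}.$$
The rate $r_d(N)$ is $N^{-1}\{1+\log\log(e^e+N)\}$ for $d=1$, $N^{-1}(1+\log N)^2$ for $d=2$, and $N^{-2/d}$ for $d\geq3$.

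We use four facts from [13, Lemmas 4.1, 4.2, 6.1–6.3 and Proposition 4.3].

- **(F1)** The flow is global in $\Theta$, and almost surely $\hat\theta_t=\phi_t(\hat\theta_0)$.
- **(F2)** $\nabla\mathcal E=(m,\frac12(\Gamma-\Sigma^{-1}))$, and $\frac d{dt}\mathcal E(\theta_t)=-v^2$.
- **(F3)** As a function of $(\mu,\Sigma^{1/2})$, $\mathcal E$ is $\alpha$-strongly convex and has compact sublevels.
- **(F4)** $W_2^2(\zeta_{N,t},\mathcal N(\hat\theta_t))\le\|\hat\Sigma_t\|_{\rm op}\,\omega_N$, where $\omega_N$ is the squared $W_2$ distance from the whitened initial cloud to $\mathcal N(0,I)$. Moreover $\mathbb E\omega_N\le C_dr_d(N)$.

Write $W(\theta,\theta')=W_2(\mathcal N(\theta),\mathcal N(\theta'))$ and define the tracking error
$$\Delta_N=\sup_{t\ge0}W(\hat\theta_t,\theta_t).$$
Replacing two laws by the Gaussians with the same first two moments does not increase their $W_2$ distance [6]. Hence $\Delta_N\le\sup_tW_2(\zeta_{N,t},\rho_t)$, and lower bounds on $\Delta_N$ apply to (1.1).

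The Stein norm of a tangent vector $\xi=(w,H)$ is the least size of an affine field $x\mapsto Px+a$ that produces it:
$$\|\xi\|_\theta^2=\min\{\|P\|^2+|a|^2:\ P\mu+a=w,\ \ P\Sigma+\Sigma P^\top=H\}.\tag{2.3}$$

**Theorem 2.1 (Global weighted nonexpansion).** *Assume (2.1) and let $\xi_t=D\phi_t(\theta_0)\xi_0$. For every $d\ge1$, $\theta_0$, and $\xi_0$, the function*
$$t\mapsto e^{130L^2\mathcal E(\theta_t)}\,\|\xi_t\|_{\theta_t}$$
*is nonincreasing. If $d=1$, then $\|\xi_t\|_{\theta_t}/\sqrt{\Sigma_t}$ is also nonincreasing.*

The coefficient $130L^2$ involves neither $d$ nor $\beta$, and no modulus of continuity of $\nabla^2V$ is needed.

**Theorem 2.2 (Single-exponential upper bound).** *Under (2.1), for every $N\ge d+1$,*
$$\mathbb E\Delta_N^2\le \frac{C_d\kappa^2e^{262L^2(1+R)}}N,$$
$$\mathbb E\sup_{t\ge0}W_2^2(\zeta_{N,t},\rho_t)\le C_d\Big\{\frac{1+R}\alpha r_d(N)+\frac{\kappa^2e^{262L^2(1+R)}}N\Big\}.$$
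*For $d=1$, the exponential factor can be replaced by $L^4e^{3R}$.*

Our main result is that the exponential is necessary from dimension two on.

**Theorem 2.3 (Exponential lower bound).** *For $d\ge2$ there are $c,\sigma_0>0$, depending only on $d$, with the following property. Let $\sigma\ge\sigma_0$, $0<\varepsilon\le1$, and*
$$\pi=\mathcal N(-\sigma e_1,\sigma^2I),\qquad\rho_0=\mathcal N(\sigma e_1,\varepsilon^2\sigma^2I),\tag{2.4}$$
*so that $L^2=1+2\sigma^2$ and $R=2+\frac d2(\varepsilon^2-1-2\log\varepsilon)$. Then*
$$\mathbb P(\Delta_N\ge c\sigma)\ge1-e^{-c\sigma^2R}\qquad\text{for all }d+1\le N\le e^{c\sigma^2R}.$$

**Corollary 2.4 (Order of the best constant).** *Fix $d\ge2$ and $\kappa_0\ge1$. Let $\mathcal C(L_0,R_0)$ be the least constant for which (1.1) holds whenever $\kappa\le\kappa_0$, $L\le L_0$, $R\le R_0$, and $N\geq d+1$. There are $c,C>0$, depending only on $d,\kappa_0$, such that*
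$$cL_0^2R_0\le\log\mathcal C(L_0,R_0)\le CL_0^2R_0\qquad(L_0\ge C,\ R_0\ge2).$$
*The same is true with the time supremum outside the expectation.*

The obstruction needs neither a Gaussian target nor a symmetry.

**Theorem 2.5 (Every noncentered target).** *Let $d\ge2$, and let $V$ satisfy (2.1) with $\mu_*\ne0$. There are $c,\sigma_0>0$ and a compact set $\mathcal K\subset\Theta$, depending on $V$, such that for each $\sigma\ge\sigma_0$ some $(\mu,\Sigma)\in\mathcal K$ has the following property. For the potential $V(\cdot/\sigma)$ and $\rho_0=\mathcal N(\sigma\mu,\sigma^2\Sigma)$,*
$$\mathbb P(\Delta_N\ge c\sigma)\ge1-e^{-c\sigma^2}\qquad\text{for all }d+1\le N\le e^{c\sigma^2}.$$

In Theorem 2.5, the condition number and the initial KL gap stay bounded as $\sigma\to\infty$. The initial means above are specially placed. In the plane, however, randomizing their direction does not remove the exponential constant.

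**Proposition 2.6 (Random initial direction).** *Let $d=2$, $\pi=\mathcal N(-\sigma e_1,\sigma^2I)$, and $\rho_0=\mathcal N(\sigma U,\sigma^2I)$, with $U$ uniform on the unit circle. Run both systems conditionally on $U$. There are absolute constants $c,\sigma_0>0$ such that*
$$\mathbb E\Delta_N^2\ge c\sigma^2N^{-1/2}\qquad(\sigma\ge\sigma_0,\ 3\le N\le e^{c\sigma^2}).$$

The last result is exact at a fixed target. For $\sigma\ge9$, let $h_\sigma$ be the unique root in $[0.6,0.62]$ of $h(1-h-h^2)=(1+h)/\sigma^2$. Define $\lambda_\sigma>0$ and $\gamma_\sigma$ by
$$\lambda_\sigma^2+\Big(\frac{h_\sigma}{1+h_\sigma}+h_\sigma+h_\sigma^2\Big)\lambda_\sigma=h_\sigma,\qquad\gamma_\sigma=\frac{\sigma^2\lambda_\sigma h_\sigma}{1+h_\sigma}.\tag{2.5}$$
Then $\lambda_\sigma>0.3$, $\gamma_\sigma\ge(1+2\sigma^2)/20$, and $\gamma_\sigma/\sigma^2\to0.1358\ldots$ as $\sigma\to\infty$.

**Theorem 2.7 (Exact boundary exponent).** *Fix $d\ge2$, $\sigma\ge9$, and $\pi=\mathcal N(-\sigma e_1,\sigma^2I)$. Start from*
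$$\theta_0^\varepsilon=\big(\sigma h_\sigma e_1,\ \sigma^2\operatorname{diag}(\varepsilon^2,1,\dots,1)\big),$$
*and let $\varepsilon\downarrow0$ with $\log N/\log(1/\varepsilon)\to\nu$.*

1. *If $\nu<2\gamma_\sigma$, then $\mathbb P(\Delta_N\ge c)\to1$ for some $c>0$.*
2. *If $\nu>2\gamma_\sigma$, then $\Delta_N\to0$ in probability.*
3. *Suppose the maps $\phi_t$, $t\geq0$, are uniformly Lipschitz in a continuous Riemannian metric on $\Theta$. Then the vector $(e_2,0)$ at $\theta_0^\varepsilon$ has length at least $\varepsilon^{-\gamma_\sigma+o(1)}$ in that metric.*

For $\sigma=10$, the critical exponent $2\gamma_\sigma$ is about $26.8$.

The vector $(e_2,0)$ has bounded length in the Fisher–Rao, Wasserstein, and Stein metrics, and $\mathcal E(\theta_0^\varepsilon)=\log(1/\varepsilon)+O(1)$. By part 3, none of these metrics is globally stable for this target. Multiplying any of their norms by $e^{K\mathcal E}$ can restore stability only if $K\ge L^2/20$. Thus the exponent in Theorem 2.1 is optimal up to a universal factor in every dimension $d\ge2$.

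**Remark 2.8 (Scope).** All results concern continuous time, the kernel $K_1$, and exact Gaussian expectations. The probabilistic results assume Gaussian i.i.d. initialization. The lower bounds describe a transient error: both moment trajectories eventually converge to $\theta_*$.

## 3 Proof overview

Here we describe why the error grows and why it can grow no faster. The complete arguments occupy Sections 4–9.

After lengths are divided by $\sigma$, the kernel becomes $x^\top y+\sigma^{-2}$. Its linear part transports the cloud by linear maps, which preserve $M^2=\mu^\top\Sigma^{-1}\mu$. The flow therefore moves at unit speed along the level sets of $M$, and at speed $O(\sigma^{-2})$ across them.

Although $\mathcal E$ has a unique critical point, its restriction to a level set can have a saddle. In (2.4), the saddle is a cloud on the wrong side of the origin, which could lower its energy by swinging around the origin. The mean-field orbit stays near such a saddle for a time of order $\sigma^2R$. Sampling errors grow exponentially throughout this period.

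For the upper bound, we show that the logarithmic growth rate of a perturbation is at most $130L^2v^2$. Since $\int_0^\infty v^2\,dt\le R$, this bounds the total amplification. The difficulty is to obtain $v^2$ rather than $v$ when the flow is slow. A commutator identity makes the negative part of the second variation quadratic in $I-\Sigma\Gamma$, and strong convexity absorbs the remaining linear term.

## 4 Weighted nonexpansion in the Stein metric

We compute the growth rate of a perturbation and estimate it separately for large and small $v$. Throughout, $\xi_t\ne0$ and $\mathfrak r=\frac d{dt}\log\|\xi_t\|_{\theta_t}$.

**Lemma 4.1 (Growth rate).** *At a given time, let $(P,a)$ attain the minimum in (2.3), and put $u(x)=Px+a$. Then*
$$\mathfrak r\,\|\xi\|_\theta^2=-Q+\langle P,GP-PG\rangle+a^\top(Ga+Pm),\qquad Q=\mathbb E\big[u^\top\nabla^2V\,u+\nabla V^\top Pu\big].\tag{4.1}$$
*Consequently $\mathfrak r\le-Q/\|\xi\|_\theta^2+2v\le1+3v$.*

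*Proof.* Let $\delta G,\delta m$ be the derivatives of $G,m$ in the direction $\xi_t$. Extend $(P,a)$ to nearby times by
$$\dot P=\delta G+GP-PG,\qquad\dot a=-\delta m+Ga+Pm.$$
Then
$$\tfrac d{dt}(P\mu+a)=\delta G\,\mu+G(P\mu+a)-\delta m,\qquad \tfrac d{dt}(P\Sigma)=\delta G\,\Sigma+GP\Sigma+P\Sigma G^\top.$$
Comparison with the linearization of (2.2) shows that $(P,a)$ remains feasible in (2.3). The smooth functions $\|\xi_t\|^2_{\theta_t}\le\|P\|^2+|a|^2$ agree at the given time, so their derivatives agree there.

For fixed $(P,a)$, Gaussian integration by parts gives
$$\langle P,G\rangle-a^\top m=\operatorname{tr}P-\mathbb E[\nabla V^\top u].$$
Differentiating along the laws of $X+s\,u(X)$ gives $\langle P,\delta G\rangle-a^\top\delta m=-Q$. This proves (4.1).

The last two terms of (4.1) are the pairing of $\left(\begin{smallmatrix}P&a\\0&0\end{smallmatrix}\right)$ with its commutator with $\left(\begin{smallmatrix}G&-m\\0&0\end{smallmatrix}\right)$. They are therefore at most $2v\|\xi\|_\theta^2$. Finally, convexity of $V$ gives
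$$Q\ge\mathbb E[\nabla V^\top Pu]=\operatorname{tr}P^2-\langle P^2,G\rangle+m^\top Pa\ge-(1+v)\|\xi\|_\theta^2.\tag{4.2}$$
□

We next need an upper bound on the Stein norm. Put $A=\Sigma^{1/2}$ and $\Xi=A^{-1}HA^{-1}$. In an eigenbasis of $\Sigma$, the symmetric solution of $P_0\Sigma+\Sigma P_0=H$ satisfies $|(P_0)_{ij}|\le|\Xi_{ij}|/2$. Testing (2.3) with $(P_0,w-P_0\mu)$ gives
$$\|\xi\|_\theta\le|w|+\tfrac12\langle\mu\rangle\|\Xi\|.\tag{4.3}$$

**Lemma 4.2 (Quadratic bound at small velocity).** *If $v\langle\mu\rangle\le1/6$, then $\mathfrak r\le2\Lambda v^2$, where $\Lambda=2/\alpha+4\langle\mu\rangle^2$.*

*Proof.* Let $\Phi(\theta)=\mathbb EV(X)$. The moments of $X+s\,u(X)$ have velocity $\xi$ and acceleration $(0,2P\Sigma P^\top)$ at $s=0$. Hence
$$\mathbb E[u^\top\nabla^2V\,u]=D^2\Phi[\xi,\xi]+\operatorname{tr}(\Gamma P\Sigma P^\top).$$
This identity holds for every feasible pair in (2.3). Applied to the pair with matrix $\frac12H\Sigma^{-1}$, it gives
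$$D^2\Phi[\xi,\xi]\ge\alpha|w|^2-\tfrac14\operatorname{tr}(\Gamma H\Sigma^{-1}H).$$
Also $\mathbb E[\nabla V^\top Pu]=m^\top Pw+\operatorname{tr}(\Gamma P^2\Sigma)$. Therefore
$$Q\ge\alpha|w|^2+m^\top Pw+\mathcal J,\qquad\mathcal J=\operatorname{tr}(\Gamma PH)-\tfrac14\operatorname{tr}(\Gamma H\Sigma^{-1}H).\tag{4.4}$$

Let $E=I-\Sigma\Gamma=(G+m\mu^\top)^\top$ and $\epsilon=\|E\|_{\rm op}\le v\langle\mu\rangle$. Define
$$\tilde E=A^{-1}EA=I-A\Gamma A,\qquad \tilde P=A^{-1}PA,\qquad Y=[\tilde E,\tilde P].$$
The matrix $\tilde E$ is symmetric and similar to $E$, so $\|\tilde E\|_{\rm op}\le\epsilon$. Since $\Xi=\tilde P+\tilde P^\top$, we have $2\operatorname{tr}(\tilde E\tilde P\Xi)=\operatorname{tr}(Y\Xi)+\operatorname{tr}(\tilde E\Xi^2)$. It follows that
$$\mathcal J=\tfrac14\|\Xi\|^2-\tfrac14\operatorname{tr}(\tilde E\Xi^2)-\tfrac12\operatorname{tr}(Y\Xi).$$

Split $Y$ into its symmetric and antisymmetric parts $Y_s$ and $Y_a$. We have $2Y_a=[\tilde E,\Xi]$, and $Y$ is similar to $[E,P]$. Thus
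$$\|Y_s\|^2=\operatorname{tr}Y^2+\|Y_a\|^2\le4\epsilon^2\|P\|^2+\epsilon^2\|\Xi\|^2.$$
The condition number of $\Sigma$ does not enter this estimate. Since $\epsilon\le1/6$,
$$\mathcal J\ge\tfrac14(1-3\epsilon)\|\Xi\|^2-\epsilon\|P\|\|\Xi\|\ge\tfrac1{16}\|\Xi\|^2-4\epsilon^2\|P\|^2.$$

Insert this in (4.4), together with $m^\top Pw\ge-\frac\alpha2|w|^2-\frac{v^2}{2\alpha}\|P\|^2$. Then (4.3) and Cauchy–Schwarz give
$$Q\ge\tfrac\alpha2|w|^2+\tfrac1{16}\|\Xi\|^2-\Lambda v^2\|\xi\|_\theta^2\ge(\Lambda^{-1}-\Lambda v^2)\|\xi\|_\theta^2.$$
By Lemma 4.1, $\mathfrak r\le-\Lambda^{-1}+\Lambda v^2+2v\le2\Lambda v^2$. □

**Lemma 4.3 (Small velocity localizes the mean).** *If $v\le1/(10L)$, then $\langle\mu\rangle\le5L/3$.*

*Proof.* Put $B=(A^{-1}\Sigma_*A^{-1})^{1/2}$ and $T=A\Gamma A$. For $Z\sim\mathcal N(0,I)$, couple $X=\mu+AZ$ with $X_*=\mu_*+ABZ\sim\mathcal N(\theta_*)$. At $\theta_*$ we have $m=0$ and $\Gamma=\Sigma_*^{-1}$. Strong monotonicity of $\nabla V$ and integration by parts give
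$$\alpha|\mu-\mu_*|^2\le m^\top(\mu-\mu_*)+\operatorname{tr}(T-TB-B^{-1}+I).$$
Expanding $\|T^{1/2}B^{1/2}-B^{-1/2}\|^2\ge0$ bounds the trace by $\sum_i(\sqrt{s_i}-1)^2$, where the $s_i>0$ are the eigenvalues of $T$.

The numbers $1-s_i$ are the eigenvalues of $G+m\mu^\top$. In a real orthonormal Schur basis, $1-s_i=G_{ii}+m_i\mu_i$. For $z=|1-s_i|$,
$$(\sqrt{s_i}-1)^2\le\min(z^2,z)\le\min_{c\in\mathbb R}\{c^2+2|z-c|\}\le G_{ii}^2+2|m_i\mu_i|.$$
The trace is thus at most $v^2+2v|\mu|$. With $y=|\mu-\mu_*|$, we obtain $\alpha y^2\le3vy+v^2+2v|\mu_*|$. Hence $(y/L)^2\le0.3\,(y/L)+0.21$, so $y\le2L/3$. Since $\langle\mu_*\rangle\le L$, the claim follows. □

*Proof of Theorem 2.1.* If $v\le1/(10L)$, Lemmas 4.2 and 4.3 give $\mathfrak r\le27L^2v^2$. Otherwise $\mathfrak r\le1+3v\le130L^2v^2$. The first assertion follows from (F2).

For $d=1$, (4.1) and the first inequality in (4.2) give
$$\mathfrak r\,\|\xi\|_\theta^2\le-P^2+G(P^2+a^2).$$
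Thus $\mathfrak r\le G=\frac d{dt}\log\sqrt\Sigma$. □

## 5 Localization and the particle upper bound

We apply Theorem 2.1 along the segment from $\theta_0$ to $\hat\theta_0$, and use energy decay when that segment is long.

*Proof of Theorem 2.2.* By (F3) and $\Sigma_*\preceq I/\alpha$,
$$W(\theta,\theta_*)^2\le2\mathcal E(\theta)/\alpha,\qquad\|\Sigma\|_{\rm op}\le3(1+\mathcal E(\theta))/\alpha.\tag{5.1}$$
Write $X_i(0)=\mu_0+A_0Z_i$ with $A_0=\Sigma_0^{1/2}$. Let $\bar Z,S$ be the empirical mean and covariance of the $Z_i$, and put $D^2=|\bar Z|^2+\|S-I\|^2$. Then $\mathbb ED^4\le C_dN^{-2}$. For $0\le s\le1$, set
$$S_s=I+s(S-I),\qquad \theta^s=(\mu_0+sA_0\bar Z,\ A_0S_sA_0).$$

*Energy along the segment.* Contract $\rho_0$ by a factor $\frac12$ toward the minimizer of $V$. This at least halves $\mathbb EV-\min V$ and lowers the entropy by $d\log2$. Since $\mathcal E\ge0$, we get $\mathbb E_{\rho_0}V-\min V\le2R+2d$. Hence $\mathbb E_{\rho_0}|\nabla V|^2\le4\beta(R+d)$.

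The coupling of $\mu_0+A_0Z$ with $\mu_0+A_0(s\bar Z+S_s^{1/2}Z)$ has cost at most $\|\Sigma_0\|_{\rm op}D^2$. Taylor's formula and (5.1) now give
$$\mathcal E(\theta^s)\le R+C_d(1+R)(\sqrt\kappa D+\kappa D^2)-\tfrac12\log\det S_s.\tag{5.2}$$

*The good event.* Let $\mathcal G=\{D\le c_d/(\sqrt\kappa(1+R))\}$, with $c_d$ small enough that $S_s\succeq I/2$ and $\mathcal E(\theta^s)\le R+1$ on $\mathcal G$. On the invariant sublevel $\{\mathcal E\le R+1\}$ we have $\langle\mu\rangle^2+\|\Sigma\|_{\rm op}\le CL^2(1+R)$.

By (4.3), the segment has Stein speed at most $CL\sqrt{1+R}\,D$. The map $\phi_t$ multiplies this speed by at most $e^{130L^2(1+R)}$. Because
$$\mathbb E|PX+a|^2\le(\langle\mu\rangle^2+\|\Sigma\|_{\rm op})(\|P\|^2+|a|^2),$$
the Wasserstein speed is at most $CL\sqrt{1+R}$ times the Stein speed. Thus, on $\mathcal G$,
$$\Delta_N\le CL^2(1+R)e^{130L^2(1+R)}D\le Ce^{131L^2(1+R)}D.\tag{5.3}$$
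By (F4), the full-law error on $\mathcal G$ is at most $2\Delta_N^2+C(1+R)\omega_N/\alpha$.

*The complement.* The independent coupling gives $\omega_N\le2d$. By (5.1) and energy decay, both squared errors are always at most $C_d\alpha^{-1}(1+R+\mathcal E(\hat\theta_0))$. The estimate $\sup_{N\geq d+1}\mathbb E(-\log\det S)_+^2<\infty$ of [13, (7.19)] and (5.2) give $\mathbb E\,\mathcal E(\hat\theta_0)^2\le C_d\kappa^2(1+R)^2$. Markov's inequality gives $\mathbb P(\mathcal G^c)\le C_d\kappa^2(1+R)^4N^{-2}$. By Cauchy–Schwarz, $\mathcal G^c$ contributes at most $C_d\kappa^2L^2(1+R)^3/N$. This proves both bounds.

*Dimension one.* If $\Sigma<1/\beta$, then (F2) gives $0\le\mathcal E(\mu,1/\beta)\le\mathcal E(\mu,\Sigma)+\frac12+\frac12\log(\beta\Sigma)$. So $\Sigma\ge e^{-2R-3}/\beta$ on the sublevel. The second assertion of Theorem 2.1 then replaces $e^{130L^2(1+R)}$ in (5.3) by $C\sqrt{\kappa(1+R)}\,e^R$. □

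## 6 Dilation and trapped orbits

This section collects the tools shared by the lower bounds. They show that a sample is unlikely to stay near an unstable point for long.

For the potential $V(\cdot/\sigma)$, write the state as $(\sigma\mu,\sigma^2\Sigma)$. With $\eta=\sigma^{-2}$, and with $G,m$ computed from $V$, equation (2.2) becomes
$$\dot\theta=f_\eta(\theta):=(G\mu-\eta m,\ G\Sigma+\Sigma G^\top).\tag{6.1}$$
We use these coordinates from now on. Returning to the original units multiplies $W$ by $\sigma$. Direct differentiation gives
$$\tfrac d{dt}\,\mu^\top\Sigma^{-1}\mu=-2\eta\,\mu^\top\Sigma^{-1}m.\tag{6.2}$$

We can write $W(\theta,\theta')^2=|\mu-\mu'|^2+\|B-B'\|^2$ for suitable factorizations $\Sigma=BB^\top$ and $\Sigma'=B'B'^\top$. This shows that
$$\|\theta-\theta'\|\le W(\theta,\theta')\{1+2\|\Sigma\|_{\rm op}^{1/2}+W(\theta,\theta')\}.\tag{6.3}$$
It therefore suffices to bound Euclidean deviations from a bounded orbit from below.

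**Lemma 6.1 (Unstable cone).** *Let $J$ be a real matrix whose eigenvalues have largest real part $\lambda_+>0$. Let $\Pi$ be the spectral projection for the eigenvalues with that real part. Fix $0<\lambda<\lambda_+<\lambda'$ and $k\ge1$. There are $\delta_J,c,C>0$ such that every solution of $\dot\xi=J_t\xi$ with $\|J_t-J\|\le\delta_J$ satisfies $|\xi_t|\le Ce^{\lambda't}|\xi_0|$. If also $|\xi_0|\le k|\Pi\xi_0|$, then*
$$|\Pi\xi_t|\ge c\max\{e^{\lambda t}|\xi_0|,\ |\xi_t|\}.\tag{6.4}$$
*In particular, suppose that $\|Df-J\|\le\delta_J$ on a ball of radius at most one. Then the points whose $f$-orbits stay in the ball during $[0,T]$ have Lebesgue measure at most $Ce^{-\lambda T}$.*

*Proof.* Choose $\lambda<\lambda_1<\lambda_2<\lambda_+<\lambda_3<\lambda'$, with all other real parts below $\lambda_1$. Take an inner product for which $\operatorname{ran}\Pi\perp\ker\Pi$ and the Rayleigh quotient of $J$ lies in $[\lambda_2,\lambda_3]$ on the first space and below $\lambda_1$ on the second. The upper bound follows for small $\delta_J$.

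Write $\xi=\xi_++\xi_-$ accordingly. Rescale the inner product on $\ker\Pi$ so that the hypothesis on $\xi_0$ implies $|\xi_-|\le|\xi_+|$. In this cone, $\frac d{dt}\log|\xi_+|\ge\lambda_2-O(\delta_J)$. On its boundary, $\frac d{dt}\log|\xi_-|\le\lambda_1+O(\delta_J)$. For small $\delta_J$ the cone is invariant, and (6.4) follows.

The difference of two $f$-orbits in the ball solves such an equation, with $J_t$ the average of $Df$ over the segment between them. Each line parallel to a fixed vector of $\operatorname{ran}\Pi$ therefore meets the trapped set in a set of diameter at most $Ce^{-\lambda T}$. Fubini's theorem completes the proof. □

**Lemma 6.2 (Anticoncentration).** *Let $n=d+d(d+1)/2$, and suppose $\Sigma_0\succeq\varepsilon^2I$ with $\varepsilon\le1$. For $N\ge d+1$ and every Borel set $\mathcal S\subset\Theta$ of measure $|\mathcal S|$,*
$$\mathbb P(\hat\theta_0\in\mathcal S)\le C_d\big(N^{n/2}\varepsilon^{-2n}|\mathcal S|\big)^{1/(2d+5)}.$$

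*Proof.* The variables $\bar Z$ and $S$ are independent, and $NS$ is Wishart with $N-1$ degrees of freedom [1]. The density of $S$ is thus proportional to
$$(\det S)^{-(d+2)/2}e^{-N\psi(S)/2},\qquad\psi(S)=\operatorname{tr}S-\log\det S-d\ge0.$$
Integrating over $\|S-I\|\le\frac12N^{-1/2}$ bounds the normalizing integral below by $c_dN^{-d(d+1)/4}$. Hence $(\bar Z,S)$ has density at most $C_dN^{n/2}(\det S)^{-(d+2)/2}$.

The affine map $(\bar Z,S)\mapsto\hat\theta_0$ has Jacobian at least $\varepsilon^{2n}$. Bartlett's decomposition writes $\det S$ as a product of independent variables $\chi^2_{N-j}/N$, $1\le j\le d$, so $\mathbb E(\det S)^{-1/4}\le C_d$. For every $\tau>0$, it follows that
$$\mathbb P(\hat\theta_0\in\mathcal S)\le C_dN^{n/2}\varepsilon^{-2n}\tau^{-(d+2)/2}|\mathcal S|+C_d\tau^{1/4}.$$
Choose $\tau$ to balance the two terms. □

## 7 The isotropic example and proof of the main theorem

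We now locate the saddle for the rescaled target $\mathcal N(-e_1,I)$ and estimate how long the mean-field orbit stays near it.

Here $m=\mu+e_1$ and $\Gamma=I$, so $f_\eta$ is a polynomial field on $\mathbb R^d\times\mathrm{Sym}(d)$. The states $(he_1,\operatorname{diag}(p,r,\dots,r))$ form an invariant set. On it, with $g=1-p-h-h^2$,
$$\dot h=gh-\eta(1+h),\qquad\dot p=2gp,\qquad\dot r=2r(1-r).\tag{7.1}$$

At such a state, $Df_\eta$ is block diagonal. The blocks correspond to $(\mu_1,\Sigma_{11})$, to the lower-right corner of $\Sigma$, and to each pair $(y,z)=(\mu_j,-\Sigma_{1j})$ with $j\ge2$. To first order, $G_{j1}=z-hy$ and $G_{1j}=z-(1+h)y$. Each $(y,z)$ block is therefore
$$\begin{pmatrix}1-r-h^2-\eta&h\\ hp+(1+h)r&g+1-2r-p\end{pmatrix}.\tag{7.2}$$

For $0\le\varepsilon\le1$, let $\bar h$ be the positive root of $(1+\varepsilon^2)h^2+h=1$, and set
$$\theta^\flat_\varepsilon=\big(\bar he_1,\ \operatorname{diag}(\varepsilon^2\bar h^2,1,\dots,1)\big).$$
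At this point $g=0$ and $r=1$. For $\eta=0$, the determinant of (7.2) there is
$$\bar h^2(1+p)-\bar h(\bar hp+1+\bar h)=-\bar h<0.$$
Hence $Df_0(\theta_\varepsilon^\flat)$ has a positive eigenvalue.

**Lemma 7.1 (Residence time).** *For each $\delta>0$ there are $c,C,\sigma_0>0$, depending only on $\delta,d$, with the following property. For $\sigma\ge\sigma_0$ and $0<\varepsilon\le1$, put $\ell=\log(e/\varepsilon)$ and $t_0=C\ell$. There is $T\in[c\sigma^2\ell,\sigma^2\ell]$ such that the orbit from $(e_1,\varepsilon^2I)$ stays in a fixed bounded set during $[0,T]$, and*
$$\|\theta_t-\theta_\varepsilon^\flat\|\le\delta\qquad(t_0\le t\le T).$$

*Proof.* Set $b=\sqrt p/h$, so that $b_0=\varepsilon$. By (7.1),
$$\dot b=\eta(1+1/h)\,b,\qquad\dot h=h\{1-h-(1+b^2)h^2\}-\eta(1+h).$$
While $b\le2$, the interval $[\frac14,1]$ is invariant for $h$, provided $\eta\le1/12$. Consequently $0\le\dot b\le5\eta b$.

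For $0<\varrho\le1$, put $T=(5\eta)^{-1}\log(1+\varrho/\varepsilon)$. Then $b\in[\varepsilon,\varepsilon+\varrho]$ during $[0,T]$. Also $\varrho\ell/2\le\log(1+\varrho/\varepsilon)\le\ell$. On $[0,T]$,
$$\dot h=-h\{1+(1+\varepsilon^2)(h+\bar h)\}(h-\bar h)+O(\varrho+\eta),$$
so $|h-\bar h|\le e^{-t/4}+O(\varrho+\eta)$. Finally, $p=b^2h^2$ and $0\le1-r\le\varepsilon^{-2}e^{-2t}$. Choose $\varrho$ and $1/\sigma_0$ small, and $C$ large. □

*Proof of Theorem 2.3.* The matrices $Df_0(\theta_\varepsilon^\flat)$, $0\le\varepsilon\le1$, form a compact family. Cover it by finitely many balls of radius $\delta_J/2$ supplied by Lemma 6.1. We obtain $\delta,\lambda,C>0$ such that the volume bound of that lemma holds for $f_\eta$ on $B(\theta_\varepsilon^\flat,2\delta)$, for all $\varepsilon$ and all small $\eta$. Take $t_0$ and $T$ from Lemma 7.1, and define
$$\mathcal S=\{\theta'\in\Theta:\ \|\phi_t(\theta')-\theta_t\|\le\delta\text{ for all }t\le T\}.$$

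Orbits from $\phi_{t_0}(\mathcal S)$ stay in $B(\theta_\varepsilon^\flat,2\delta)$ for time $T-t_0$. Thus $|\phi_{t_0}(\mathcal S)|\le Ce^{-\lambda(T-t_0)}$. During $[0,t_0]$, orbits from $\mathcal S$ stay in a fixed bounded set, on which $|\operatorname{div}f_\eta|\le C$. Liouville's formula gives
$$|\mathcal S|\le Ce^{Ct_0-\lambda T}\le e^{C\ell-c\sigma^2\ell}.$$

Since $\varepsilon^{-2n}\le e^{2n\ell}$, Lemma 6.2 yields
$$\mathbb P(\hat\theta_0\in\mathcal S)\le\big(N^{n/2}e^{C\ell-c\sigma^2\ell}\big)^{1/(2d+5)}.$$
We have $\ell\le R\le d\ell$. For large $\sigma$ and small $c'$, the last bound is therefore at most $e^{-c'\sigma^2R}$ whenever $N\le e^{c'\sigma^2R}$. If $\hat\theta_0\notin\mathcal S$, then (6.3) gives $\Delta_N\ge c\sigma$ in the original units. □

*Proof of Corollary 2.4.* The upper bound follows from Theorem 2.2 and $r_d(N)\ge1/N$. For the lower bound, choose (2.4) with $L=L_0$ and $R=R_0$, and take $N=\lfloor e^{c\sigma^2R}\rfloor$.

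With probability at least $\frac12$, the error $\|\hat\theta_t-\theta_t\|$ starts below $\delta/2$ and reaches $\delta$ by time $T\le\sigma^2R$. Both orbits have bounded speed until then. The error therefore lies in $[\delta/2,\delta]$ for a time bounded below. Integrating over $[0,T]$ gives, in the original units,
$$\sup_t\mathbb EW_2^2(\zeta_{N,t},\rho_t)\ge c\sigma^2/T\ge c/R.$$
Divide by $r_d(N)$ and take logarithms. □

*Proof of Proposition 2.6.* Let $\theta^\chi_t$ be the orbit from $((\cos\chi,\sin\chi),I)$, and let $J=Df_0(\theta_1^\flat)$. The $(h,p)$ block of $J$ has determinant zero and negative trace, and the $r$ block is $-2$. So $\Pi$ projects onto the leading eigenvector of (7.2), and depends only on $(y,z)$.

The off-diagonal entries of (7.2) are positive, so its leading left eigenvector has positive entries. Hence there is an absolute constant $k$ such that $|\xi|\le\frac k2|\Pi\xi|$ for all $\xi$ in the quadrant $y,z\ge0$ of that block. Apply Lemma 6.1 with this $k$, and choose $\delta$ so that its hypothesis holds on $B(\theta_1^\flat,2\delta)$ for small $\eta$. Then apply Lemma 7.1 with $\varepsilon=1$. The time $t_0$ does not depend on $\sigma$.

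The derivative $\partial_\chi\theta_t^\chi|_{\chi=0}$ solves the linear system with matrix (7.2), starting from $(y,z)=(1,0)$. It stays in the quadrant, and $y(t_0)\ge c$. Thus, for $|\chi|\le\chi_0$ with $\chi_0\le\frac12$ small, the difference $\xi_t=\theta_t^\chi-\theta_t^0$ satisfies
$$c|\chi|\le|\xi_{t_0}|\le\min\{\delta,\ k|\Pi\xi_{t_0}|\}.$$
If also $|\chi|\ge Ce^{-\lambda T}$, then (6.4) forces $|\xi_\tau|=\delta$ at a first time $\tau\in[t_0,T]$, and $|\Pi\xi_\tau|\ge c\delta$. Reflection in the first coordinate axis exchanges $\theta^{\pm\chi}$ and reverses $(y,z)$. Hence $\|\theta_\tau^\chi-\theta_\tau^{-\chi}\|\ge2\delta'$ for an absolute $\delta'>0$.

We conclude with Le Cam's two-point argument. The two sets of initial samples $\{\|\hat\theta_\tau-\theta_\tau^{\pm\chi}\|<\delta'\}$ are disjoint. By Pinsker's inequality, the sample laws at $\pm\chi$ are within total variation distance $\sqrt N|\chi|$. If this is at most $\frac12$, the two probabilities of an error of at least $\delta'$ sum to at least $\frac12$.

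For $N\le e^{c\sigma^2}$, every $\chi\in[\chi_0/(2\sqrt N),\chi_0/\sqrt N]$ meets all these conditions. Integrate over this interval and use (6.3). □

## 8 The exact exponent at the singular boundary

At fixed $\sigma$, the field $f_\eta$ has a saddle with singular covariance. The critical exponent is determined by the ratio of two of its eigenvalues.

*Proof of Theorem 2.7.* Write $h=h_\sigma$ and $s=1-h-h^2=\eta(1+h)/h\in(0,0.04]$. By (7.1), the point $\theta^\flat=(he_1,\operatorname{diag}(0,1,\dots,1))$ is a zero of $f_\eta$. Let $J=Df_\eta(\theta^\flat)$.

The $(\mu_1,\Sigma_{11})$ block of $J$ has eigenvalues $1-2h-3h^2-\eta<-1$ and $2s$. The lower-right covariance block is $-2I$. Each block (7.2) equals
$$\begin{pmatrix}-h/(1+h)&h\\1+h&-h(1+h)\end{pmatrix}.$$
Its positive eigenvalue is $\lambda_\sigma>2s$, with a positive left eigenvector. Hence $\lambda_+=\lambda_\sigma$, $\Pi(e_2,0)\ne0$, and $\gamma_\sigma=\lambda_\sigma/s$.

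Fix $\lambda<\lambda_\sigma<\lambda'$. Choose $k$ so that (6.4) applies to $(e_2,0)$, and take $\delta$ small enough for Lemma 6.1 to apply on $B(\theta^\flat,2\delta)$.

Along the mean-field orbit, $r\equiv1$. Let $T$ be the first time at which $p_t=\delta^2$. Before $T$, (7.1) confines $h_t$ to $[h-\delta^2,h]$. Thus $\|\theta_t-\theta^\flat\|\le\delta$ and $\dot p/p=2s+O(\delta^2)$. It follows that
$$T=\frac{\log(\delta/\varepsilon)}{s+O(\delta^2)}.\tag{8.1}$$
Moreover, $\theta_T$ lies in a compact subset of $\Theta$ that does not depend on $\varepsilon$.

*Part 1.* Condition on $\hat\Sigma_0$ and on every coordinate of $\hat\mu_0$ except the second. That coordinate is still $\mathcal N(0,1/N)$. By (6.4), its values for which $\hat\theta_t$ stays in $B(\theta^\flat,2\delta)$ until $T$ form a set of diameter at most $Ce^{-\lambda T}$. Hence
$$\mathbb P\Big(\sup_{t\le T}\|\hat\theta_t-\theta_t\|\le\delta\Big)\le C\sqrt Ne^{-\lambda T}.$$
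By (8.1), this tends to zero if $\lambda$ is close to $\lambda_\sigma$ and $\delta$ is small. Now apply (6.3).

*Part 2.* Choose $\lambda'$ and $\delta$ so that $N^{-1/2}e^{\lambda'T}\to0$. The initial error is $O_{\mathbb P}(N^{-1/2})$. The upper bound in Lemma 6.1 and a first-exit argument give $\sup_{t\le T}\|\hat\theta_t-\theta_t\|\to0$ in probability. The same follows for $W$, which is uniformly continuous on bounded subsets of $\overline\Theta\times\overline\Theta$. For $t\ge T$, apply Theorem 2.1 along the segment from $\theta_T$ to $\hat\theta_T$. With probability tending to one, this segment lies in a fixed energy sublevel.

*Part 3.* By (6.4), $\|D\phi_T(\theta_0^\varepsilon)(e_2,0)\|\ge ce^{\lambda T}$. On the compact set containing $\theta_T$, the given metric dominates a multiple of the Euclidean one. The Lipschitz assumption therefore forces $(e_2,0)$ to have initial length at least $c'e^{\lambda T}$. Use (8.1) as $\varepsilon\downarrow0$, and then let $\delta\downarrow0$ and $\lambda\uparrow\lambda_\sigma$. □

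## 9 Saddles for general targets

Without symmetry, we find the saddle by perturbing the best centered Gaussian. A center manifold then supplies an orbit that stays near it.

*Proof of Theorem 2.5.* Let $\mathcal A_\theta P=(P\mu,P\Sigma+\Sigma P^\top)$. Its adjoint is $\mathcal A_\theta^*(a,B)=a\mu^\top+2B\Sigma$, and (F2) gives $f_0=-\mathcal A_\theta\mathcal A_\theta^*\nabla\mathcal E$. The range of $\mathcal A_\theta$ is tangent to the level set
$$\mathcal L_M=\{\mu^\top\Sigma^{-1}\mu=M^2\}$$
through $\theta$. For $\mu\ne0$, the kernel of $\mathcal A_\theta^*$ is one-dimensional, because symmetry of $B$ forces $a$ to be parallel to $\Sigma^{-1}\mu$. The range is therefore the whole tangent space. So, for $M>0$, $f_0$ restricts to a Riemannian gradient flow of $\mathcal E$ on $\mathcal L_M$.

*Construction of the saddle.* Parametrize $\mathcal L_M$ by $(MAe,A^2)$, with $|e|=1$ and $A\succ0$, and put $F_M(e,A)=\mathcal E(MAe,A^2)$. This function is smooth through $M=0$. By (F3), $F_0$ has a nondegenerate minimum at some $A=A_c$, independent of $e$.

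For small $M$, the implicit function theorem gives a smooth $A(M,e)$ with $A(0,e)=A_c$, at which $\partial_AF_M=0$ and $\partial_A^2F_M\succ0$. In $C^2$ of the sphere,
$$F_M(e,A(M,e))=\mathcal E(0,A_c^2)+M\,q^\top e+O(M^2),\qquad q=A_c\,m(0,A_c^2).$$
If $q=0$, then $(0,A_c^2)$ would be a critical point of $\mathcal E$, contradicting (F3) and $\mu_*\ne0$. Thus $e\mapsto q^\top e$ has a nondegenerate maximum on the sphere, and this maximum persists smoothly for small $M>0$.

We obtain a smooth curve $\theta^\flat(M)\in\mathcal L_M$ of zeros of $f_0$. By the Schur complement formula, each is a nondegenerate critical point of $\mathcal E|_{\mathcal L_M}$ of index $d-1$.

Fix one such point $\theta^\flat=\theta^\flat(M_0)$, and let $J=Df_0(\theta^\flat)$. On the tangent space of $\mathcal L_{M_0}$, $J$ is minus the product of a positive-definite matrix and the restricted Hessian. Its eigenvalues there are real and nonzero, and $d-1\geq1$ of them are positive. The tangent to the curve $\theta^\flat(M)$ is transverse to this space and lies in $\ker J$. Hence zero is a simple eigenvalue, and it is the only eigenvalue on the imaginary axis.

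*A slow orbit.* At an equilibrium of a smooth vector field there is a locally invariant $C^2$ manifold tangent to the center subspace [7, Theorem 3.2.1]. Apply this to $\dot\theta=f_\eta(\theta)$, $\dot\eta=0$ at $(\theta^\flat,0)$. The center subspace is two-dimensional, and it meets $\{\eta=0\}$ in the tangent line of $\theta^\flat(M)$. So $(M,\eta)$ are local coordinates on the center manifold.

Choose $\delta$ so that $\overline B(\theta^\flat,2\delta)\subset\Theta$ and Lemma 6.1 applies on this ball for small $\eta$. Start the flow at the point of the center manifold with coordinates $(M_0,\eta)$. By (6.2), $|\dot M|\le C\eta$. The orbit therefore stays in $\mathcal K=\overline B(\theta^\flat,\delta)$ for a time $T=c/\eta$.

If $\hat\theta_t$ remains within $\delta$ of this orbit until $T$, then $\hat\theta_0$ lies in a set of measure at most $Ce^{-\lambda T}$. Covariances in $\mathcal K$ are bounded below, so Lemma 6.2 bounds the probability of this event by
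$$C\big(N^{n/2}e^{-c\lambda\sigma^2}\big)^{1/(2d+5)}.$$
The theorem follows from (6.3), after decreasing $c$. □

## 10 Related work and positioning

We compare the results with earlier uniform-in-time bounds and identify the borrowed ideas.

The closest work is [13], which supplies (F1)–(F4), the log-determinant estimate, and the good-event decomposition followed in Section 5. The moment equations and their gradient structure come from [11]. For Gaussian targets, [11, Theorem 3.7] bounds the expected error uniformly in time. For the standard Gaussian target, Balasubramanian, Banerjee, and Korba [2, Proposition 5.8 and Corollary 5.9] place the supremum inside the expectation and obtain an $N^{-1}$ bound for the moments. These results concern the dependence on $N$ at fixed problem data. Because the examples in Corollary 2.4 are Gaussian, the constants in both [11] and [13] must be exponential in the worst case. We know of no earlier lower bound of this kind for these constants.

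Duncan, Nüsken, and Szpruch [4] developed the Stein metric and its second-order calculus, and identified obstructions to convexity. Lemma 4.1 is a finite-dimensional computation of that type. Proving stability through a state-dependent metric is the method of contraction analysis [12]. Weighting a metric by a Lyapunov function appears, for example, in Hairer and Mattingly [8]. Our contribution on this side is the inequality $\mathfrak r\le130L^2v^2$ and its optimality.

The invariant-cone argument is classical, and the slow orbit in Section 9 belongs to geometric singular perturbation theory [5]. Han-Kwan and Nguyen [9] showed that an unstable equilibrium can destroy a mean-field approximation in time of order $\log N$. In our setting the moment flow has a single, globally attracting equilibrium in $\Theta$. The instability comes from a nearly conserved quantity or from the singular boundary.

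## 11 Implications and limitations

Theorem 2.5 shows that a change of units can make all-time tracking exponentially expensive. By (6.1), using the kernel $x^\top y+\sigma^2$ for the dilated problem removes the dependence on $\sigma$ exactly. This gives a finite-particle reason to adapt the kernel to the scale of the target, in line with the case for affine invariance made in [3].

Several questions remain open. The lower bounds use initializations near special orbits, and Proposition 2.6 averages over initial directions only in the plane. We prove no lower bound for centered targets or for the particular initialization $\mathcal N(0,I)$. The constant $c$ in Theorem 2.3 depends on $d$, although the exponents in Theorems 2.1 and 2.7 do not. Finally, the results concern following the mean-field path. They do not say that exponentially many particles are needed to approximate the optimal Gaussian at large times.

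## 12 Conclusion

The uniform-in-time bound for Gaussian SVGD has the optimal rate in $N$, but in dimension at least two its worst-case constant is exponential. At fixed dimension and bounded condition number, the logarithm of that constant has order $L^2R$ for large $L$ and $R\ge2$. Isotropic Gaussian targets attain this order, and an energy-weighted Stein metric shows that no admissible target exceeds it.
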